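# Gradient Descent with Penalty Term for a Recurrent Neuron Can Require a Superexponentially Small Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, to leading order in the exponent, how small a constant learning rate must be when one logistic recurrent neuron is trained with a quadratic penalty. For every fixed penalty coefficient and every sufficiently large sequence length $J$, we construct a training set with $J+1$ input nodes, inputs of polynomial norm and targets in $[0,1]$ whose error function has exactly one stationary point. For every learning rate above a threshold of size $J^{-(1-o(1))J}$, the gradient fails to tend to zero from almost every initial weight. For every smaller rate and every initial weight in the unit ball, the gradient stays above an inverse polynomial for $J^{(1-o(1))J}$ iterations. A convergence theorem for inputs of polynomial norm and initial weights in the unit ball shows that both exponents are optimal.

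**Keywords:** *recurrent neuron, gradient descent algorithm, penalty term, learning rate, lower bound*

## 1. Introduction

A recurrent neural network reuses its weights at every time step and is usually trained by a gradient method [2]. Xu, Li and Wu [3, 4] proved deterministic convergence of batch training when all the weights stay bounded. Ding and Wang [1] added the penalty $\lambda\|w\|^2$ to the error of a recurrent neuron and assumed a bound on the recurrent weight alone. They showed that the error decreases, the weights are bounded and the gradient tends to zero, and that the weights converge if there are finitely many stationary points. Their proof requires a learning rate $\eta<1/(C+\lambda)$ with an unspecified constant $C$ [1, (24)].

It is well known that such a constant can be large. Bengio *et al.* [5] and Pascanu *et al.* [6] described vanishing and exploding gradients, and [6] displays a steep wall in the error surface of a single unit. Cayci and Eryilmaz [7] obtained upper bounds on training time that are exponential in the sequence length for systems with long memory. Morgan *et al.* [8] found ill-conditioned minima for linear recurrent models. These results leave open how small the learning rate has to be, since an iteration may avoid the steep regions and settle at a flat stationary point.

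The closest lower bounds known to us concern feedforward networks. Shamir [9] proved that scalar deep linear networks can need a number of iterations exponential in the depth. Mulayoff and Michaeli [10] and Marion and Chizat [11] showed that the curvature of the flattest global minimum of a linear network grows linearly with the depth. Ahn *et al.* [12] observed that weight decay combined with normalization can leave no flat nontrivial stationary point, which obstructs convergence.

We show that for the neuron of [1], with the logistic activation used in its experiments and inputs of polynomial norm, the worst-case admissible learning rate on $J$ samples is $J^{-(1+o(1))J}$. This is below every exponential in $J$. The penalty confines the weights to a ball of radius about $\sqrt{J/\lambda}$. In our example, $o(J)$ samples force the recurrent weight to nearly that size at *every* stationary point. The remaining samples hold the neuron at an unstable state, where each time step multiplies the curvature by nearly $J$. The passage from curvature to almost sure nonconvergence uses the classical invariant cone method and a null-set argument as in [12, 13]. The matching upper bound is a standard sublevel-set argument; compare [14, Lemma 9].

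Section 2 describes the network, the algorithm and the training set. Section 3 states the results, and Section 4 proves them. Section 5 discusses the scope of the example.

## 2. Network Structure, Learning Method and Training Set

The neuron has $P$ input nodes and weights $w=(w_0,\dots,w_P)$, where $w_0$ is the recurrent weight. Given inputs $\xi_j\in\mathbb R^P$ and targets $O_j$ for $1\le j\le J$, put $\zeta_0=0$ and

$$u_j=(\zeta_{j-1},\xi_j),\qquad S_j=w\cdot u_j,\qquad \zeta_j=g(S_j),\qquad g(s)=\frac1{1+e^{-s}}. \tag{1}$$

The error function and the learning method are those of [1]:

$$E(w)=\frac12\sum_{j=1}^J(\zeta_j-O_j)^2+\lambda\|w\|^2, \tag{2}$$

$$w^{m+1}=w^m-\eta E_w(w^m),\qquad m=0,1,\dots \tag{3}$$

Here $\lambda,\eta>0$, the norm is Euclidean, and $E_w$ is the gradient. Define

$$\delta_{J+1}=0,\qquad \delta_j=g'(S_j)(\zeta_j-O_j+w_0\delta_{j+1}). \tag{4}$$

The chain rule gives

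$$E_w(w)=\sum_{j=1}^J\delta_ju_j+2\lambda w. \tag{5}$$

We now describe the training set. Fix $\lambda$, let $J$ be large, and put

$$\ell=\ln J,\quad \theta=\ell/2,\quad n=\lfloor J/\ell\rfloor,\quad k=\lfloor J/\ell^4\rfloor,\quad L=J-2n-3k,$$

$$R=\frac{k}{16\lambda\sqrt J},\qquad M=J^{30},\qquad \mu=J^{-2}.$$

Take $P=J+1$ and write $w=(a,b,t_1,\dots,t_J)$, so that $a=w_0$. The input $\xi_j$ has entry $c_j$ in the coordinate of $b$, entry $\nu_j$ in the coordinate of $t_j$, and zeros elsewhere. Thus

$$S_j=a\zeta_{j-1}+c_jb+\nu_jt_j. \tag{6}$$

The sequence consists of a *chain* of $L$ samples, then $n$ *pairs*, and finally $k$ *triples*, as in Table 1.

**Table 1. The training set**

| Sample | $c_j$ | $\nu_j$ | $O_j$ |
|---|---|---|---|
| Chain, $j=1$ | $0$ | $M$ | $1/2$ |
| Chain, $2\le j\le L$ | $c_*$ | $M$ | $1/2$ |
| First of a pair or triple (*reset time*) | $0$ | $M$ | $0$ |
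| Second of a pair (set $G$) | $1$ | $\mu$ | $g(1)$ |
| Second of a triple (set $A$) | $-\theta$ | $\mu$ | $0$ |
| Third of a triple | $0$ | $\mu$ | $0$ |

To define $c_*$, let $\psi=g^2/2$ and $h=h(b)=g(-\theta b)$. Let $(a_*,b_*)$ minimize

$$\Phi(a,b)=\lambda(a^2+b^2)+\frac n2\,[g(b)-g(1)]^2+k\Big[\frac{h^2}2+\psi(ah)\Big] \tag{7}$$

on the rectangle $Q=[-2R,-R/2]\times[1-1/\theta,1+1/\theta]$. Set $c_*=-a_*/(2b_*)$. Then $c_*=O(\sqrt J)$.

## 3. Main Results

We compare training sets under the following assumptions.

(B1) $O_j\in[0,1]$ for all $j$.

(B2) $\|\xi_j\|\le J^{31}$ for all $j$.

**Remark.** The training set of Section 2 satisfies both assumptions for large $J$. The exponent 31 has not been optimized. If the feedback connection is removed, these assumptions bound the Hessian of $E$ by $2\lambda+J^{63}$, so an inverse polynomial learning rate suffices.

Write

$$\varepsilon=J^{-31},\qquad \Gamma=\Big(\frac{J}{\ln^9J}\Big)^J.$$

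**Theorem 1.** For every $\lambda>0$ there is $J_0$ such that, for all $J\ge J_0$, the training set of Section 2 has the following properties.

(a) $E$ has exactly one stationary point $w^*$, its global minimizer. The Hessian at $w^*$ has an eigenvalue at least $\Gamma$, and
$$w_0^*=-(1+o(1))\frac{\sqrt J}{16\lambda\ln^4J}.$$

(b) For each $\eta\ge1/(J\Gamma)$ and Lebesgue almost every $w^0\in\mathbb R^{P+1}$, we have $\|E_w(w^m)\|>\varepsilon$ for infinitely many $m$. In particular, $\{w^m\}$ does not converge.

(c) If $0<\eta<1/(J\Gamma)$ and $|w_0^0|\le1$, then $\|E_w(w^m)\|>\varepsilon$ for all $m\le\Gamma$.

**Theorem 2.** Consider any training set satisfying (B1), with $J\ge4\lambda$ and $\|\xi_j\|\le X$. Let $\|w^0\|\le1$ and
$$0<\eta\le 1/C_J,\qquad C_J=2\lambda+J(X+1)^2(J/\lambda)^J.$$
Then $E(w^m)$ is nonincreasing, $\|w^m\|\le\sqrt{J/\lambda}$, the weights converge to a stationary point, and
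$$\sum_{m\ge0}\|E_w(w^m)\|^2\le (J+2\lambda)/\eta.$$

The two theorems match. For fixed $\lambda$, let $\eta^*(J)$ be the supremum of the rates at which $E_w(w^m)\to0$ for every training set satisfying (B1) and (B2) and almost every $w^0$ in the unit ball. Theorems 1(b) and 2 give

$$\ln\frac1{\eta^*(J)}=J\ln J+O(J\ln\ln J).$$

The number of iterates with $\|E_w(w^m)\|>\varepsilon$ behaves in the same way. Under (B1) and (B2), the rate $1/C_J$ makes it at most $J^Je^{O(J)}$ from every start in the unit ball. On our training set it exceeds $\Gamma$ for every choice of $\eta$ and almost every such start.

Conclusion (a) shows that spurious stationary points play no part in the failure. It also shows that the bound $\|w^m\|\le\sqrt{E(w^0)/\lambda}$ of [1] is optimal in $J$ up to logarithmic factors.

## 4. Proofs

We first prove five lemmas about the training set of Section 2. Put

$$Z=\{w:\|E_w(w)\|\le\varepsilon\},\qquad \tau=J^{-4},\qquad f(s)=g'(s)[g(s)-g(1)].$$

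Throughout, $J$ is sufficiently large. Implied constants depend only on $\lambda$, and all estimates are uniform in the time index and in the points considered. An inequality $x\le O(y)$ is a one-sided bound.

A time $j$ is *strong* if $\nu_j=M$ and *weak* otherwise. For $j\in G\cup A$ we write $x_j=\zeta_{j-1}$ for the preceding reset output. We use the elementary facts

$$|g''|\le g'=g(1-g)\le\min\{1/4,e^{-|s|}\},\qquad s^2g'(s)\le1,\qquad \psi'(0)=1/8,$$

and the fact that $\ln g$ is 1-Lipschitz.

**Lemma 1.** On $Q$ we have $\nabla^2\Phi\succeq\frac32\lambda I$ and $\|(a,b)-(a_*,b_*)\|\le\|\nabla\Phi(a,b)\|/\lambda$.

**Proof.** On $Q$ we have $h=O(J^{-1/2})$, $h'=O(\theta h)$, $h''=O(\theta^2h)$ and $ah=O(\ell^{-4})$. Differentiating (7) gives

$$\Phi_{aa}=2\lambda+o(1),\qquad \Phi_{ab}=O(\sqrt J/\ell^3),\qquad \Phi_{bb}=(g'(1)^2+o(1))\,n+O(k\theta^2).$$

Since $k\theta^2=o(n)$ and $\Phi_{ab}^2=o(n)$, the first assertion follows. For $z\in Q$ and $z_*=(a_*,b_*)$, minimality gives $\nabla\Phi(z_*)\cdot(z-z_*)\ge0$. Hence $\nabla\Phi(z)\cdot(z-z_*)\ge\lambda\|z-z_*\|^2$, which proves the second. ∎

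The next lemma shows that on $Z$ almost no error propagates backward through a strong time.

**Lemma 2.** Let $w\in Z$.

(i) We have $\|w\|=O(J^6)$. At weak times, $\delta_j=O(1)$ and $\mu t_j=O(\tau)$. At strong times, $\delta_j=O(J^{-24})$ and $a\delta_j=O(J^{-18})$, and
$$\delta_j>0\ \Rightarrow\ Mt_j\le O(1/J),\qquad \delta_j<0\ \Rightarrow\ -Mt_j\le O(1/J). \tag{8}$$

(ii) For $j\in G$, $\delta_j=f(ax_j+b)+O(\tau)$. For $j\in A$,
$$\delta_{j+1}=\psi'(a\zeta_j)+O(\tau),\qquad \delta_j=\zeta_j(1-\zeta_j)(\zeta_j+a\delta_{j+1})=O(1-\zeta_j), \tag{9}$$
and $\delta_j\le\zeta_j^2+O(\tau)$ if $a\le0$.

(iii) If $j\in G\cup A$ and $a\delta_j\ge0$, then $\delta_{j-1}>0$ and $(1+|a|)x_j(1-x_j)=O(\tau)$. If also $a\le0$, then $(1+|a|)x_j=O(\tau)$.

(iv) There hold
$$2\lambda a+\sum_{j\in G\cup A}\delta_jx_j+\sum_{j\in A}\delta_{j+1}\zeta_j=O(\tau), \tag{10}$$
$$2\lambda b+\sum_{j\in G}\delta_j-\theta\sum_{j\in A}\delta_j=O(\tau). \tag{11}$$

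**Proof.** The $t_j$ component of (5) gives

$$|2\lambda t_j+\nu_j\delta_j|\le\varepsilon. \tag{12}$$

Let $W=1+\|w\|$. Then $\delta_j=O(W/\nu_j)=O(J^2W)$ for every $j$. By (4),

$$(\delta_jS_j)^2=|\delta_j|\cdot S_j^2g'(S_j)\cdot|\zeta_j-O_j+a\delta_{j+1}|=O(J^4W^3).$$

Taking the inner product of (5) with $w$ gives $2\lambda\|w\|^2\le\varepsilon W+O(J^3W^{3/2})$. Therefore $W=O(J^6)$. The assertions about strong times now follow from (12).

If $j$ is the last time of a pair or triple, then $j+1$ is strong or equals $J+1$. Hence

$$\delta_j=g'(S_j)\big(\zeta_j-O_j+O(\tau)\big)=O(1),$$

and (12) gives $\mu t_j=O(\mu^2)=O(\tau)$. This proves the formula on $G$ and the first formula in (9).

For $j\in A$ we have $S_{j+1}=a\zeta_j+O(\tau)$, so $a\zeta_jg'(S_{j+1})=O(1)$. Consequently

$$a\zeta_j\delta_{j+1}=a\zeta_jg'(S_{j+1})\big(\zeta_{j+1}+O(\tau)\big)$$

is $O(1)$, and it is at most $O(\tau)$ when $a\le0$. Together with (4) and (12), this completes (i) and (ii).

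Under the hypothesis of (iii),

$$\delta_{j-1}=x_j(1-x_j)(x_j+a\delta_j)\ge[x_j(1-x_j)]^2>0.$$

Thus $x_j(1-x_j)=O(J^{-12})$, while $a=O(J^6)$. If $a\le0$, then (6) and (8) give $S_{j-1}\le O(1/J)$, so $x_j\le2/3$. This proves (iii).

Finally, (10) and (11) are the $a$ and $b$ components of (5), to which the strong times contribute $O(J^{-22})$. ∎

**Lemma 3.** Let $w\in Z$. Then $(a,b)\in Q$ and $a=-(1+o(1))R$. Moreover, $|\zeta_j-\frac12|\le\tau$ for $1\le j\le L$, and $|Mt_j|\le1$ at every reset time.

**Proof.** References (i)–(iii) are to Lemma 2.

*Step 1: $a<0$.* Suppose $a\ge0$. The triples come last and have zero targets, so (4) gives $\delta_j>0$ at all their times.

If $b\ge1$, then $\delta_j\ge-O(\tau)$ on $G$ by (ii). By (10), both $a$ and $\sum_A\delta_{j+1}\zeta_j$ are $O(J^{-3})$. Then (9) gives $\delta_{j+1}=1/8+o(1)$ and $\delta_j=O(\zeta_j)$ on $A$, so $\sum_A\delta_j=O(J^{-3})$. The left side of (11) is therefore at least $2\lambda-o(1)$, a contradiction.

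If $b<1$, then $\delta_j(1-x_j)\le O(\tau)$ on $G$. This is clear when $\delta_j\le0$. When $\delta_j>0$, the bound $f(s)\le\max\{s-1,0\}$ gives $\delta_j\le ax_j+O(\tau)$, and (iii) applies. Subtracting (11) from (10) and discarding positive terms yields

$$2\lambda a+\sum_{j\in A}\delta_{j+1}\zeta_j\le2\lambda+o(1).$$

Thus $a\le2$, and by (9) each $\delta_{j+1}$ in the sum is bounded below by a positive constant. Also $\zeta_j\ge g(-\theta-1)$ on $A$. The sum is then at least a constant times $k/\sqrt J$, which tends to infinity. This is again a contradiction.

*Step 2: $b<1$.* Suppose $b\ge1$. If $j\in G$ and $\delta_j\le0$, then (ii) and (iii) give $\delta_j=f(b)+O(\tau)$. Hence $\delta_j\ge-O(\tau)$ throughout $G$. On $A$ we have $\zeta_j=O(J^{-1/2})$, so $\delta_j\le O(1/J)$ by (ii). Since $\theta k/J\to0$, this contradicts (11).

*Step 3: $1-b=O(\ell^{-2})$.* We claim that

$$\delta_j=f(b)+O(\tau),\qquad \delta_jx_j=O(\tau)\qquad(j\in G). \tag{13}$$

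For $\delta_j\le0$ this follows from (ii) and (iii). For $\delta_j>0$, (4) and (i) give $\zeta_j\ge g(1)-O(\tau)$, so $S_j\ge1-O(\tau)$. Then $|a|x_j+(1-b)=O(\tau)$, and both $\delta_j$ and $f(b)$ are $O(\tau)$. This proves (13), and (11) becomes

$$2\lambda b+nf(b)-\theta\sum_{j\in A}\delta_j=O(J^{-3}). \tag{14}$$

Suppose $b\le0$. Then $f(b)\le-c\,e^b$ for an absolute constant $c>0$. If $j\in A$ and $\delta_j\le0$, then (iii) gives $S_j=-\theta b+O(\tau)$, and (9) gives $|\delta_j|=O(e^{\theta b})=O(e^b)$. The left side of (14) is therefore at most

$$2\lambda b-\big(cn-O(\theta k)\big)e^b\le2\lambda(b-e^b)\le-2\lambda,$$

which is impossible.

Thus $0<b<1$, where $|f(b)|$ is at least a constant times $1-b$. Now (14) gives $1-b=O(\theta k/n)=O(\ell^{-2})$. In particular, $h=(1+o(1))J^{-1/2}$.

*Step 4: the location of $(a,b)$.* On $A$ we have $\zeta_j\le(1+O(\tau))h$. We also have $\delta_jx_j=O(1/J)$ there, by (iii) if $\delta_j\le0$ and by (ii) otherwise. Hence (10) and (13) give

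$$2\lambda|a|=\sum_{j\in A}\delta_{j+1}\zeta_j+o(1). \tag{15}$$

It follows that $a=O(R)$, so $a\zeta_j=o(1)$ and $\delta_{j+1}=1/8+o(1)$ on $A$.

If $\delta_j>0$ for some $j\in A$, then (9) gives $|a|\delta_{j+1}<\zeta_j$, so $a=o(1)$. In that case $\zeta_i=(1+o(1))h$ for all $i\in A$, and the right side of (15) tends to infinity, a contradiction. Therefore $\delta_j\le0$ on $A$. By (iii),

$$\zeta_j=(1+O(\tau))h,\qquad \delta_jx_j=O(\tau)\qquad(j\in A).$$

Now (15) gives $a=-(1+o(1))R$, so $(a,b)\in Q$. Substituting these estimates, (9) and (13) in (10) and (14), we obtain

$$\Phi_a=2\lambda a+kh\psi'(ah)=O(J^{-2}),$$
$$\Phi_b=2\lambda b+nf(b)-\theta kh(1-h)\big[h+a\psi'(ah)\big]=O(J^{-2}).$$

Lemma 1 and the definition of $c_*$ imply

$$a/2+c_*b=O(1/J). \tag{16}$$

*Step 5: the chain.* We use induction on $j\le L$. If $j=1$ or $|\zeta_{j-1}-\frac12|\le\tau$, then (6) and (16) give $S_j=Mt_j+O(1/J)$.

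Suppose $\zeta_j-\frac12>\tau$. Since $j+1$ is strong, (4) and (i) give $\delta_j\ge g'(S_j)\tau/2>0$. By (8), $0<S_j\le O(1/J)$. Hence $\delta_j\ge\tau/10$, contrary to (i). The case $\zeta_j-\frac12<-\tau$ is symmetric.

*Step 6: the reset times.* Since $\delta_j\le0$ on $A$, (14) gives $f(b)\le-\lambda/n$. By (13), $\delta_j<0$ on $G$. Thus (iii) and (8) give $Mt_i\le O(1/J)$ at every reset time $i$.

The preceding output is $1/2+o(1)$ or $g(1)+o(1)$, so $S_i\le1-R/6$. Then $\delta_i=O(Re^{-R/6})$ by (4). Since $R/\ln J\to\infty$, (12) gives $|Mt_i|\le1$. ∎

We next compare two points $w,\tilde w\in Z$. For any quantity $q$, put $\Delta q=q(w)-q(\tilde w)$. Let $\rho=\|\Delta w\|$.

**Lemma 4.** We have $\Delta S_1=M\Delta t_1$ and

$$\Delta S_{j+1}=-\alpha_j\Delta S_j+M\Delta t_{j+1}+O(J\rho)\qquad(1\le j<L), \tag{17}$$
$$\Delta\delta_j=\kappa_j\Delta S_j-\beta_j\Delta\delta_{j+1}+O(J^{-24}\rho)\qquad(1\le j\le L), \tag{18}$$
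$$\Delta E_w=\sum_{j\le L}(\Delta\delta_j)u_j+H\Delta w+O(J^{-20})\Big(\rho+\max_{j\le L}|\Delta S_j|\Big). \tag{19}$$

Here $\alpha_j,\beta_j=(1+o(1))R/4$ for $j<L$, $\beta_L=0$ and $\kappa_j=1/16+o(1)$. The vectors $u_j$ are evaluated at $w$, and $H$ is symmetric with $\lambda I\preceq H\preceq J^2I$.

**Proof.** Start the recursion (1) at time $L$ from an independent value $\zeta_L=y$, and define

$$T(y,w)=\frac12\sum_{j>L}(\zeta_j-O_j)^2+\lambda\|w\|^2.$$

At $y=\zeta_L(w)$ we have

$$T_y=a\delta_{L+1},\qquad E_w=\sum_{j\le L}\delta_ju_j+T_w.$$

Consider the convex set $U$ on which $y\in[1/3,1]$, $(a,b)\in Q$, $|t_j|\le1/M$ at reset times, and $|t_j|\le1$ at weak times. By Lemmas 2 and 3, it contains $(\zeta_L(w),w)$ for every $w\in Z$.

We claim that on $U$ each reset output, and each of its partial derivatives of order at most two, is bounded in absolute value by $e^{-R/7}$. Suppose the output preceding a reset time $i$ is at least $1/3$ and has derivatives of these orders bounded by $J^{O(1)}$. This holds for $i=L+1$. Then $S_i\le1-R/6$, and the chain rule gives the bound $J^{O(1)}e^{-R/6}\le e^{-R/7}$. The last output of that pair or triple is then $g(1)+o(1)$ or $1/2+o(1)$. Its derivatives are again $J^{O(1)}$, with an exponent independent of $i$, because those of $\zeta_i$ are at most 1. The claim follows by induction.

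Consequently the Hessian of $T$ in $(y,w)$ differs in norm by $O(e^{-R/8})$ from that of

$$T_0(w)=\lambda\|w\|^2+\sum_{j\in G}\frac{[g(b+\mu t_j)-g(1)]^2}2+\sum_{j\in A}\Big[\frac{h_j^2}2+\psi(ah_j+\mu t_{j+1})\Big],$$

where $h_j=g(-\theta b+\mu t_j)$.

Regard each summand as a function of $a,b,\mu t_j,\mu t_{j+1}$. Its derivatives of order at most three are $O(\theta^3)$, since those of $h_j$ are $O(\theta^3h_j)$ and $ah_j=O(1)$. Thus $\nabla^2T_0$ differs by $O(J\theta^3\mu)=o(1)$ from the Hessian of $\Phi(a,b)+\lambda\sum t_j^2$. By Lemma 1 and the estimates in its proof, $\lambda I\preceq\nabla^2T_0\preceq J^2I$. Integration along a segment in $U$ gives

$$\Delta T_y=O(e^{-R/8})(\rho+|\Delta S_L|),\qquad \Delta T_w=H\Delta w+O(e^{-R/8})(\rho+|\Delta S_L|). \tag{20}$$

For $j\le L$ we have $\Delta(\delta_ju_j)=(\Delta\delta_j)u_j+\tilde\delta_j\,(\Delta\zeta_{j-1},0)$ and $\tilde\delta_j=O(J^{-24})$. This and (20) prove (19).

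By Lemma 3, $S_j$ and $\tilde S_j$ are $O(\tau)$ on the chain. Hence $\Delta\zeta_j=(1/4+o(1))\Delta S_j$. Taking differences in (6) proves (17).

Finally, put $q_j=\zeta_j-\frac12+a\delta_{j+1}$, which is $O(\tau)$ at both points. By (4),

$$\Delta\delta_j=g'(S_j)\Delta q_j+O(\tau|\Delta S_j|).$$

For $j<L$ we have $\Delta q_j=\Delta\zeta_j+a\Delta\delta_{j+1}+O(J^{-24}\rho)$. For $j=L$ we have $\Delta q_L=\Delta\zeta_L+\Delta T_y$. Together with (20), these prove (18). ∎

Let $\mathbf e$ be the unit vector in the direction of $t_1$. Note that $u_1=M\mathbf e$.

**Lemma 5.** If $w,\tilde w\in Z$ and $0<\rho\le2|\Delta t_1|$, then

$$\Delta E_w=\Lambda\,\Delta t_1\,(\mathbf e+v)\qquad\text{with }\Lambda\ge10J\Gamma,\quad\|v\|\le1/10.$$

**Proof.** We may assume $\Delta t_1>0$. Put $s_j=(-1)^{j-1}\Delta S_j$ and $d_j=(-1)^{j-1}\Delta\delta_j$. Then $s_1=M\Delta t_1$, and (17) gives $s_{j+1}\ge\alpha_js_j-3s_1$. By induction,

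$$s_{j+1}\ge(R/5)s_j\qquad(j<L).$$

Now (18) gives $d_j\ge s_j/20+\beta_jd_{j+1}$. Backward induction yields $d_L\ge s_L/20$ and $d_j\ge(R/5)d_{j+1}>0$ for $j<L$. Hence

$$d_1\ge(R/5)^{2L-2}s_1/20.$$

In (19), the term $j=1$ equals $Md_1\mathbf e$. Since $\|u_j\|\le2M$, the other terms of the sum total $O(Md_1/R)$. The remaining terms are $O(J^2\rho+s_L)=O(d_1)$. This gives the stated form, with $v=o(1)$ and $\Lambda=Md_1/\Delta t_1\ge(R/5)^{2L-2}$.

For some $c=c(\lambda)>0$ we have $cJ/\ell^8\le(R/5)^2\le J$. Also $L-1\ge J-3J/\ell$. Therefore

$$\Lambda\ge(cJ/\ell^8)^J\,J^{-3J/\ell}=(ce^{-3}\ell)^J\,\Gamma\ge10J\Gamma.\qquad∎$$

We can now prove the theorems.

**Proof of Theorem 1.** *Conclusion (a).* The penalty makes $E$ coercive, so a global minimizer $w^*$ exists. Lemma 3 gives the estimate of $w_0^*$.

Let $w,\tilde w$ be stationary points. For $j\le L$, (5) gives $\Delta\delta_j=-2\lambda\Delta t_j/M=O(\rho/M)$. Then (18) gives $\Delta S_j=O(J^{-24}\rho)$. From (17) and $\Delta S_1=M\Delta t_1$ we get $M\Delta t_j=O(J\rho)$, so $u_j\cdot\Delta w=O(J\rho)$. By (19),

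$$0=\Delta w\cdot\Delta E_w\ge(\lambda-o(1))\rho^2.$$

Thus $w=\tilde w$.

The point $w^*$ is interior to $Z$. Apply Lemma 5 to $w^*+s\mathbf e$ and $w^*$, and let $s\to0$. This gives $\mathbf e\cdot\nabla^2E(w^*)\mathbf e\ge9J\Gamma\ge\Gamma$.

*Conclusion (b).* Let $F(w)=w-\eta E_w(w)$. Let $V$ be the span of the $a$-axis and the vectors $(0,\xi_j)$, and let $\pi$ be the orthogonal projection onto $V$. Then

$$E(w)=E(\pi w)+\lambda\|w-\pi w\|^2.$$

Hence $\pi F=F\pi$ and $\pi Z\subset Z$. By Fubini's theorem, it suffices to prove (b) for almost every $w^0\in V$. Note that $\mathbf e\in V$.

Consider the closed set

$$Z_\infty=\{w\in V:F^m(w)\in Z\text{ for all }m\ge0\}.$$

Suppose two of its points satisfy $0<\|\Delta w\|\le2|\Delta t_1|$. By Lemma 5,

$$\Delta F=\Delta w-\eta\Lambda\,\Delta t_1(\mathbf e+v),\qquad \eta\Lambda\ge10.$$

It follows that

$$|\mathbf e\cdot\Delta F|\ge0.8\,\eta\Lambda|\Delta t_1|\ge8|\Delta t_1|,\qquad \|\Delta F\|\le1.3\,\eta\Lambda|\Delta t_1|\le2|\mathbf e\cdot\Delta F|.$$

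The two images lie in $Z_\infty$ and satisfy the same hypothesis. Iterating makes their distance unbounded, although $Z$ is bounded. Thus every line parallel to $\mathbf e$ meets $Z_\infty$ at most once, and $Z_\infty$ is null in $V$.

We next show that the Jacobian determinant of $F|_V$ is not identically zero. Write $D=E-\lambda\|w\|^2$, so that the Jacobian is $(1-2\eta\lambda)I-\eta\nabla^2D$. The quantities $a$ and $z_j=w\cdot(0,\xi_j)$ are linear coordinates on $V$. If $a=0$ and all $z_j\to+\infty$, then $\nabla^2D\to0$. This settles the case $2\eta\lambda\ne1$.

If $2\eta\lambda=1$, put $v_1=z_1$ and $v_j=z_j+a/2$ for $j\ge2$. In the coordinates $(a,v_1,\dots,v_J)$, the quadratic part of $D$ at the origin is

$$\frac1{32}\sum_{j=1}^Jv_j^2+\frac a{16}\sum_{j=2}^J\Big(\frac12-O_j\Big)v_{j-1}.$$

This form is nondegenerate because $O_{L+1}=0$. So the Jacobian is invertible at the origin.

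The determinant is analytic, so its zero set is null. Off that set, $F|_V$ is a local diffeomorphism. Preimages of null sets under $F|_V$ are therefore null, and $\bigcup_{m\ge0}(F|_V)^{-m}(Z_\infty)$ is null. Every orbit in $V$ that starts outside this union lies outside $Z$ infinitely often. Such an orbit cannot converge, since any limit of (3) is stationary.

*Conclusion (c).* If $|a|\le2$, then (4) gives $|\delta_j|\le1/4+|\delta_{j+1}|/2$, so $|\delta_j|\le1/2$. By (5), $|\partial E/\partial a|\le J/2+4\lambda\le J$. Induction gives

$$|w_0^m|\le1+m\eta J\le2\qquad(m\le\Gamma).$$

By Lemma 3, none of these iterates lies in $Z$. ∎

**Proof of Theorem 2.** Put $r=\sqrt{J/\lambda}\ge2$. On the ball $\|w\|\le r$, let $p_j=\|\nabla S_j\|$ and $q_j=\|\nabla^2S_j\|$. Then $p_1\le X+1$ and $q_1=0$, and differentiating (1) gives

$$p_j\le X+1+\frac r4\,p_{j-1},\qquad q_j\le\frac12\,p_{j-1}+\frac r4\,(p_{j-1}^2+q_{j-1}).$$

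By induction, $p_j\le(X+1)r^{j-1}$ and $q_j\le(X+1)^2r^{2j-2}$. Hence, on this ball,

$$\|\nabla^2E\|\le2\lambda+\sum_{j=1}^J\Big(\frac5{16}p_j^2+\frac14q_j\Big)\le C_J.$$

Since $E(w^0)\le J/2+\lambda<\lambda r^2$, the sublevel set $\{E\le E(w^0)\}$ lies in the interior of the ball. Take $w$ in this set. As long as the segment $w-sE_w(w)$, $0\le s\le\eta$, remains in the ball, Taylor's formula gives

$$E(w-sE_w(w))\le E(w)-\frac s2\|E_w(w)\|^2.$$

The segment therefore cannot reach the boundary of the ball. By induction, all iterates lie in the sublevel set, and

$$E(w^m)-E(w^{m+1})\ge\frac\eta2\|E_w(w^m)\|^2=\frac12\|E_w(w^m)\|\,\|w^{m+1}-w^m\|. \tag{21}$$

This proves monotonicity and boundedness. Summing (21) gives the bound on the gradients.

For convergence we use a theorem of Absil, Mahony and Andrews [15, Theorem 3.2]. Suppose $E$ is real analytic, each step decreases $E$ by at least a fixed positive multiple of $\|E_w(w^m)\|\|w^{m+1}-w^m\|$, and $E(w^{m+1})=E(w^m)$ implies $w^{m+1}=w^m$. Then the sequence converges or its norm tends to infinity. These hypotheses hold by (21), and our sequence is bounded. Its limit is stationary because $E_w(w^m)\to0$. ∎

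## 5. Discussion of the Example

The input entries can be placed in $[-1,1]$ at the cost of polynomially many input nodes. Replace each input coordinate $s$ by $J^{62}$ copies of $s/J^{31}$. This embeds the old weight space isometrically in the new one, and the orthogonal directions enter $E$ only through the penalty. Theorem 1 therefore remains valid.

The example is asymptotic and $J_0$ is very large, so we report no numerical experiment. The results concern constant learning rates. Theorem 1(b) says that the gradient cannot remain small; it does not exclude an occasional iterate with a small gradient.

Two questions remain open. We do not know whether the same exponent occurs with a fixed number of input nodes and inputs of bounded norm. We also do not know whether the factor $(\ln J)^{O(J)}$ between the two theorems can be removed.
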